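\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\MH}{\mathrm{(MH)}}
\newcommand{\BA}{\mathrm{(B)}}
\newcommand{\ind}{\mathbb{I}}

\title{A short proof of the CLT for time-sampled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a reversible Markov kernel and let $P_\mu=\sum_k\mu(k)P^k$ be its
time-sampled version. {\L}atuszy\'nski and Roberts proved a CLT for $P_\mu$,
with a spectral formula for the asymptotic variance. We give a short proof of
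their theorem from the spectral theorem and L\'evy's continuity theorem. One
inequality compares $P_\mu$ with $P$, and a telescoping sum takes the place of
martingale theory.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Markov chain $(X_n)_{n\ge0}$ whose kernel $P$ is reversible with
respect to a probability measure $\pi$. For a real function $f\in L^2(\pi)$, the
average $\hat I_n:=\frac1n\sum_{k<n}f(X_k)$ estimates $\pi f:=\int f\,d\pi$. We
say that the CLT holds for $f$ and $P$, with asymptotic variance
$\sigma^2_{f,P}$, if
\begin{equation}\label{eq:CLT}
\sqrt n\,(\hat I_n-\pi f)\;\Rightarrow\;\mathcal N(0,\sigma^2_{f,P}).
\end{equation}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\pi)$ and
$L^1(\pi)$, and $L^2_0$, $L^1_0$ for their subspaces of mean zero. The operator
$P$ is a self-adjoint contraction of $L^2(\pi)$. Let $E_{f,P}$ be the spectral
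measure of $f-\pi f$; its total mass is $\sigma_f^2:=\|f-\pi f\|^2$. We call $P$
\emph{ergodic} if $\Id-P$ is injective on $L^2_0$. This is weaker than the usual
requirement that $P^n(x,\cdot)\to\pi$ in total variation for $\pi$-a.e.\ $x$,
which gives $P^nh\to\pi h$ in $L^2(\pi)$ for bounded $h$, and hence for all
$h\in L^2(\pi)$. The basic limit theorem in this setting is due to Kipnis and
Varadhan.

\begin{theorem}[\cite{KV}]\label{thm:KV}
Let $P$ be reversible and ergodic and let $f\in L^2(\pi)$. Then
\begin{equation}\label{eq:var}
\Var(f,P):=\lim_{n\to\infty}n\Var_\pi(\hat I_n)
=\int_{[-1,1]}\frac{1+x}{1-x}\,E_{f,P}(dx)\in[0,\infty].
\end{equation}
If $\Var(f,P)<\infty$, then \eqref{eq:CLT} holds with
$\sigma^2_{f,P}=\Var(f,P)$ for $X_0\sim\pi$, and more generally for every
initial law $\nu$ with $\|\nu P^n-\pi\|_{\TV}\to0$.
\end{theorem}

Given a probability distribution $\mu$ on $\{0,1,2,\dots\}$, define the
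time-sampled kernel and the generating function
\[
P_\mu:=\sum_{k\ge0}\mu(k)P^k,\qquad G_\mu(x):=\sum_{k\ge0}\mu(k)x^k .
\]
The main theorem of {\L}atuszy\'nski and Roberts \cite{LR}, stated below as
Theorem~\ref{thm:main}, transfers the CLT from $P$ to $P_\mu$ under either of two
conditions. In each case their proof splits a spectral integral and bounds the
two parts. It quotes Theorem~\ref{thm:KV} for the CLT, and a theorem of Roberts
and Rosenthal \cite{RR97} for a spectral gap. The proofs of
Theorem~\ref{thm:KV} known to us rest in turn on martingale approximation, the
martingale CLT and the ergodic theorem. See \cite{KV,KLO}, and \cite{Way} for a
recent treatment in continuous time.

In this note we prove Theorem~\ref{thm:main} without assuming any of these
results. In Section~\ref{sec:time} we condense the estimates of \cite{LR} into
the single inequality $1-G_\mu(x)\ge c(1-x)$. It gives both the finiteness of the
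variance and the ergodicity of $P_\mu$. The spectral gap takes a few more lines,
by a known argument (cf.\ \cite{RW,HSV}). The main simplification is in
Section~\ref{sec:KV}, where Theorem~\ref{thm:KV} is proved directly from a Taylor
expansion, a telescoping sum and the Cauchy--Schwarz inequality.
Section~\ref{sec:Barker} recovers the application to Barker's algorithm and is
not needed for the main theorem.

We have not found the proof of Section~\ref{sec:KV} in the literature, but its
ingredients have precedents. The operator $e^{itf}P$ is the one used by Nagaev
\cite{Nag}. In place of its leading eigenfunction we use a perturbed test
function, in the manner of \cite{Kurtz,PSV}. The use of the Poisson equation and
of its approximate solutions goes back to \cite{GL,KV}. The closest recent work
is that of Brown, Rosenthal and Zhou \cite{BRZ}, whose proof of their Lemma~2.4
contains a resolvent version of our estimate \eqref{eq:energy}. They use it to
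obtain necessary conditions for a CLT, and they prove sufficiency by martingales.

\section{Time-sampled Markov chains}\label{sec:time}

Recall that $P$ is \emph{geometrically ergodic} if there are $\rho\in(0,1)$ and a
measurable function $M$, finite $\pi$-a.e., such that
\begin{equation}\label{eq:GE}
\|P^n(x,\cdot)-\pi\|_{\TV}\le M(x)\rho^n
\qquad\text{for all $n\ge1$ and $\pi$-a.e.\ $x$.}
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{LR}}]\label{thm:main}
Let $P$ be reversible and ergodic, and let $f\in L^2(\pi)$ satisfy
$\Var(f,P)<\infty$. Suppose that
\begin{itemize}
\item[(i)] $\mu_{\odd}:=\mu(\{1,3,5,\dots\})>0$, or
\item[(ii)] $\mu(0)<1$ and $P$ is geometrically ergodic.
\end{itemize}
Then the CLT holds for $f$ and $P_\mu$, from every initial law $\nu$ with
$\|\nu P^n-\pi\|_{\TV}\to0$, and
\begin{equation}\label{eq:main}
\sigma^2_{f,P_\mu}
=\int_{[-1,1]}\frac{1+G_\mu(x)}{1-G_\mu(x)}\,E_{f,P}(dx)<\infty .
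\end{equation}
\end{theorem}

For case (ii) we need the following fact.

\begin{lemma}[cf.\ \cite{RR97}]\label{lem:gap}
If $P$ is reversible and satisfies \eqref{eq:GE}, then $\|Ph\|\le\rho\|h\|$ for
all $h\in L^2_0$.
\end{lemma}

\begin{proof}
First let $h\in L^2_0$ be real, bounded, and zero outside $\{M\le L\}$ for some
$L$. By \eqref{eq:GE},
\[
\int x^{2n}E_{h,P}(dx)=\pi(hP^{2n}h)\le 2L\|h\|_\infty^2\,\rho^{2n}
\qquad\text{for all }n\ge1.
\]
So $E_{h,P}$ is carried by $[-\rho,\rho]$, and $\|Ph\|\le\rho\|h\|$. A general
real $h\in L^2_0$ is the limit of such functions: take
$\bigl(h-\pi(h\ind_A)/\pi(A)\bigr)\ind_A$ with $A=\{M\le L,\ |h|\le L\}$, and let
$L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that for some $c>0$ and all $x$ in the spectrum of $P$ on $L^2_0$,
\begin{equation}\label{eq:comp}
1-G_\mu(x)=\sum_k\mu(k)(1-x^k)\;\ge\;c\,(1-x).
\end{equation}
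Every term of the sum is nonnegative. In case (i) keep the odd $k$, for which
$x^k\le\max(x,0)\le(1+x)/2$. This gives $c=\mu_{\odd}/2$. In case (ii),
Lemma~\ref{lem:gap} shows that $x^k\le\rho$ for $k\ge1$. Since $1-x\le2$, this
gives $c=(1-\mu(0))(1-\rho)/2$.

The kernel $P_\mu=G_\mu(P)$ is reversible, and it is ergodic because
$\Id-P_\mu\ge c(\Id-P)$. Its spectral measure $E_{f,P_\mu}$ is the image of
$E_{f,P}$ under $G_\mu$, so by \eqref{eq:var} the integral in \eqref{eq:main}
equals $\Var(f,P_\mu)$. As $\frac{1+y}{1-y}+1=\frac2{1-y}$, inequality
\eqref{eq:comp} yields
\begin{equation}\label{eq:bound}
\Var(f,P_\mu)+\sigma_f^2\;\le\;\frac1c\,\bigl(\Var(f,P)+\sigma_f^2\bigr)<\infty .
\end{equation}
Theorem~\ref{thm:KV}, proved in the next section, now applies to $P_\mu$. It
covers the stated initial laws: we have $\nu P_\mu^n=\mathbb E[\nu P^{T_n}]$,
where $T_n$ is a sum of $n$ independent draws from $\mu$, and $T_n\to\infty$
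a.s.\ because $\mu(0)<1$.
\end{proof}

The constant $c$ does not depend on $f$. So \eqref{eq:bound} also gives a
quantitative form of \cite[Theorem 3]{LR}, on the variance bounding property.

\begin{corollary}
Let $P$ and $\mu$ be as in Theorem~\ref{thm:main}. If $\Var(f,P)\le K\sigma_f^2$
for all $f\in L^2(\pi)$, then
$\Var(f,P_\mu)\le\bigl((K+1)/c-1\bigr)\sigma_f^2$ for all $f\in L^2(\pi)$.
\end{corollary}

\begin{remark}
For the lazy kernel $P_\mu=\varepsilon\Id+(1-\varepsilon)P$ with
$0<\varepsilon<1$, both \eqref{eq:comp} and \eqref{eq:bound} hold as equalities
with $c=1-\varepsilon$. This is the formula of \cite[Corollary 1]{LR}.
\end{remark}

\section{The Kipnis--Varadhan theorem}\label{sec:KV}

\begin{proof}[Proof of Theorem~\ref{thm:KV}]
Assume that $\pi f=0$ and write $E=E_{f,P}$. Formula \eqref{eq:var} is a standard
computation (cf.\ \cite{KV,HR}). Indeed, $n\Var_\pi(\hat I_n)$ is the
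$E$-integral of $\frac1n\sum_{j,k<n}x^{|j-k|}$, which is the average over
$0\le l<n$ of $1+2x+\dots+2x^l$. These averages converge to $\frac{1+x}{1-x}$,
monotonically on $[0,1]$ and boundedly on $[-1,0)$.

Now suppose that $\sigma^2:=\Var(f,P)$ is finite, that is,
$\int(1-x)^{-1}E(dx)<\infty$. Fix $\theta\in\mathbb R$ and $\varepsilon>0$, and
put
\[
t=\theta/\sqrt n,\qquad \lambda=e^{-\sigma^2t^2/2},\qquad D=(\Id-P^2)^{1/2}.
\]

\medskip\noindent\emph{Step 1: a telescoping sum.}
Let $u_j(x)=\mathbb E_x\exp\bigl(it\sum_{k<j}f(X_k)\bigr)$. Then $u_0=1$,
$|u_j|\le1$ and $u_{j+1}=e^{itf}Pu_j$. Hence
\[
\|Du_j\|^2=\|u_j\|^2-\|Pu_j\|^2=\|u_j\|^2-\|u_{j+1}\|^2 .
\]
The sum of these terms is at most $1$, so by Cauchy--Schwarz
\begin{equation}\label{eq:energy}
\sum_{j<n}\|Du_j\|\le\sqrt n .
\end{equation}

\medskip\noindent\emph{Step 2: two approximate Poisson equations.}
There are real functions $g,r,w\in L^2(\pi)$ and $q\in L^1(\pi)$, not depending
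on $n$, with $\|r\|<\varepsilon$, $\|q\|_1<\varepsilon$ and
\begin{equation}\label{eq:Poisson}
f=(\Id-P)g+Dr,\qquad \tfrac12(\sigma^2+f^2)-fg=(\Id-P)w+q .
\end{equation}
To see this, take $\delta\in(0,1)$ and set
\[
g=\frac{\ind_{[-1,\delta]}(P)}{\Id-P}\,f,\qquad
r=\frac{\ind_{(\delta,1)}(P)}{(\Id-P^2)^{1/2}}\,f .
\]
As $\delta\uparrow1$,
\[
\|r\|^2=\int_{(\delta,1)}\frac{E(dx)}{1-x^2}\to0,\qquad
\pi(fg)=\int_{[-1,\delta]}\frac{E(dx)}{1-x}\to\tfrac12(\sigma^2+\pi f^2).
\]
The first equation in \eqref{eq:Poisson} holds because $E(\{1\})=0$. Fix $\delta$
so that $\|r\|<\varepsilon$ and the left side of the second equation has mean
less than $\varepsilon$ in modulus. The operator $\Id-P$ is self-adjoint and
injective on $L^2_0$. Its range is therefore dense in $L^2_0$, hence in $L^1_0$,
and this provides $w$ and $q$.

\medskip\noindent\emph{Step 3: a Taylor expansion.}
Put $h=1+itg+t^2w$ and $H=e^{-itf}h$. As $t\to0$,
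\[
H=1+it(g-f)+t^2\bigl(w+fg-\tfrac12f^2\bigr)+o(t^2)\qquad\text{in }L^1(\pi).
\]
This follows by dominated convergence, since the remainder divided by $t^2$ tends
to $0$ pointwise and is bounded by $f^2+2|fg|+2|w|$. Together with
$\lambda=1-\frac12\sigma^2t^2+o(t^2)$ and \eqref{eq:Poisson}, it gives
\begin{equation}\label{eq:Taylor}
Ph-\lambda H=it\,Dr+t^2q+o(t^2)\qquad\text{in }L^1(\pi).
\end{equation}
Let $a_j=\pi(Hu_j)$. By reversibility, $a_{j+1}=\pi(h\,Pu_j)=\pi(u_j\,Ph)$. Since
$D$ is self-adjoint and $|u_j|\le1$, \eqref{eq:Taylor} shows that, uniformly in
$j$,
\[
|a_{j+1}-\lambda a_j|=\bigl|\pi\bigl(u_j(Ph-\lambda H)\bigr)\bigr|
\le\varepsilon|t|\,\|Du_j\|+\varepsilon t^2+o(t^2).
\]
Sum over $j<n$, using $0<\lambda\le1$ and \eqref{eq:energy}:
\[
|a_n-\lambda^na_0|\le\varepsilon|\theta|+\varepsilon\theta^2+o(1)
\qquad\text{as }n\to\infty .
\]
Here $\lambda^n=e^{-\sigma^2\theta^2/2}$. Also $a_0\to1$ and $a_n-\pi u_n\to0$,
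because $H\to1$ in $L^1(\pi)$. As $\varepsilon$ was arbitrary,
\[
\mathbb E_\pi\,e^{i\theta\sqrt n\,\hat I_n}=\pi u_n\to e^{-\sigma^2\theta^2/2}.
\]
L\'evy's continuity theorem gives \eqref{eq:CLT} for $X_0\sim\pi$.

\medskip
Finally, let $\|\nu P^n-\pi\|_{\TV}\to0$. Deleting the first $m$ terms from
$n^{-1/2}\sum_{k<n}f(X_k)$ changes it by an amount that tends to $0$ as
$n\to\infty$. The laws of the remaining sum under $X_0\sim\nu$ and under
$X_0\sim\pi$ differ by at most $\|\nu P^m-\pi\|_{\TV}$ in total variation. Let
$n\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Barker's algorithm}\label{sec:Barker}

For completeness we derive the bound of \cite[Theorem 4(ii)]{LR}, by the standard
comparison of Dirichlet forms (cf.\ \cite{CPS}). Fix a proposal kernel. A move
with Hastings ratio $s$ is accepted with probability $\min(1,s)$ by the
Metropolis--Hastings kernel $P^{\MH}$, and with probability $s/(1+s)$ by Barker's
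kernel $P^{\BA}$ \cite{Barker}. Both kernels are reversible.

\begin{corollary}
If $P^{\MH}$ is ergodic and $f\in L^2(\pi)$ satisfies $\Var(f,P^{\MH})<\infty$,
then the stationary CLT holds for $f$ and $P^{\BA}$, and
\[
\sigma^2_{f,P^{\MH}}\;\le\;\sigma^2_{f,P^{\BA}}\;\le\;
2\sigma^2_{f,P^{\MH}}+\sigma_f^2 .
\]
\end{corollary}

\begin{proof}
Assume that $\pi f=0$. For a reversible kernel $P$ and real $g\in L^2_0$, let
\[
\mathcal E_P(g):=\pi\bigl(g(\Id-P)g\bigr)
=\tfrac12\iint(g(x)-g(y))^2\,\pi(dx)P(x,dy).
\]
As observed in \cite{LR}, $\frac12\min(1,s)\le s/(1+s)\le\min(1,s)$. Thus
$\frac12\mathcal E_{P^{\MH}}\le\mathcal E_{P^{\BA}}\le\mathcal E_{P^{\MH}}$, and
in particular $P^{\BA}$ is ergodic. For every reversible ergodic $P$,
\[
\tfrac12\bigl(\Var(f,P)+\sigma_f^2\bigr)=\int\frac{E_{f,P}(dx)}{1-x}
=\sup_g\bigl\{2\pi(fg)-\mathcal E_P(g)\bigr\}.
\]
In the second equality, ``$\ge$'' follows by completing the square and ``$\le$''
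by taking $g$ as in Step~2. Halving $\mathcal E_P$ doubles the supremum, as one
sees on replacing $g$ by $2g$. The bounds follow, and Theorem~\ref{thm:KV} gives
the CLT.
\end{proof}

\begin{remark}
The hypothesis in \cite{LR} is that the CLT holds for $f$ and $P^{\MH}$. For a
stationary, reversible, $\phi$-irreducible and aperiodic chain on a Polish space,
and $f\in L^2(\pi)$, the CLT implies $\Var(f,P)<\infty$
\cite[Corollary 3.3]{BRZ}. So in that setting the two hypotheses are equivalent.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Barker}
Barker, A.A.: Monte Carlo calculations of the radial distribution functions for a
proton-electron plasma. Australian Journal of Physics \textbf{18}, 119--133
(1965)

\bibitem{BRZ}
Brown, A., Rosenthal, J.S., Zhou, Q.: Markov chain CLTs: resolving open problems.
arXiv:2609.07819 (2026)

\bibitem{CPS}
Caracciolo, S., Pelissetto, A., Sokal, A.D.: Nonlocal Monte Carlo algorithm for
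self-avoiding walks with fixed endpoints. Journal of Statistical Physics
\textbf{60}, 1--53 (1990)

\bibitem{GL}
Gordin, M.I., Lif\v{s}ic, B.A.: The central limit theorem for stationary Markov
processes. Soviet Mathematics Doklady \textbf{19}, 392--394 (1978)

\bibitem{HR}
H\"aggstr\"om, O., Rosenthal, J.S.: On variance conditions for Markov chain CLTs.
Electronic Communications in Probability \textbf{12}, 454--464 (2007)

\bibitem{HSV}
Hairer, M., Stuart, A.M., Vollmer, S.J.: Spectral gaps for a Metropolis--Hastings
algorithm in infinite dimensions. Annals of Applied Probability \textbf{24},
2455--2490 (2014)

\bibitem{KV}
Kipnis, C., Varadhan, S.R.S.: Central limit theorem for additive functionals of
reversible Markov processes and applications to simple exclusions. Communications
in Mathematical Physics \textbf{104}, 1--19 (1986)

\bibitem{KLO}
Komorowski, T., Landim, C., Olla, S.: Fluctuations in Markov Processes: Time
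Symmetry and Martingale Approximation. Springer (2012)

\bibitem{Kurtz}
Kurtz, T.G.: A limit theorem for perturbed operator semigroups with applications
to random evolutions. Journal of Functional Analysis \textbf{12}, 55--67 (1973)

\bibitem{LR}
{\L}atuszy\'nski, K., Roberts, G.O.: CLTs and asymptotic variance of time-sampled
Markov chains. arXiv:1102.2171 (2011)

\bibitem{Nag}
Nagaev, S.V.: Some limit theorems for stationary Markov chains. Theory of
Probability and its Applications \textbf{2}, 378--406 (1957)

\bibitem{PSV}
Papanicolaou, G.C., Stroock, D.W., Varadhan, S.R.S.: Martingale approach to some
limit theorems. In: Papers from the Duke Turbulence Conference. Duke University
Mathematics Series III (1977)

\bibitem{RR97}
Roberts, G.O., Rosenthal, J.S.: Geometric ergodicity and hybrid Markov chains.
Electronic Communications in Probability \textbf{2}, 13--25 (1997)

\bibitem{RW}
R\"ockner, M., Wang, F.-Y.: Weak Poincar\'e inequalities and $L^2$-convergence
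rates of Markov semigroups. Journal of Functional Analysis \textbf{185}, 564--603
(2001)

\bibitem{Way}
Waymire, E.C.: A note on central limit theorems for additive functionals of
ergodic Markov processes. arXiv:2505.01045 (2025, revised 2026)

\end{thebibliography}

\end{document}
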